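# Lattice Coding for Lines of Untrusted Relays: Beyond Uncorrelated Jamming

Claude

*Autonomous unpublished manuscript*

*Abstract*—He and Yener showed that a message can cross a Gaussian line of untrusted half-duplex relays at the weak secrecy rate $\frac14\log_2(\bar P+\frac14)-\frac14$, however long the line is. We study the same network, with unit gains and noise, a common power limit $\bar P$, a fixed schedule, and relays that follow the protocol. For non-colluding relays, we achieve $\frac14\log_2(\bar P+\frac14)$ with strong secrecy. With two or more such relays, we determine the secrecy capacity to within 0.15 bit at every power and 0.062 bit at high power. Codes in which the two neighbors of each relay send uncorrelated signals are then limited to $\frac14\log_2(1+\bar P)$. Our main result is that, at high power, this limit can be exceeded by a very small constant that depends on neither the power nor the number of hops. Finally, if there are at least three relays and any set of pairwise nonadjacent ones may collude, the capacity is within $1/3$ bit of $\frac16\log_2(1+3\bar P)$.

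## I. INTRODUCTION

Shannon [1] defined secrecy against an adversary with unlimited computing power, and Wyner [2] showed that a noisy channel can supply it. Interference can supply it too. When two lattice codewords are superimposed, a relay can decode their sum [3] while learning little about either one.

He and Yener [4], [5] applied this idea to a line of untrusted relays. They bounded the leakage by one bit per transmitted symbol and obtained [4, Theorem 4] the weak secrecy rate
$$\tfrac14\log_2\left(\bar P+\tfrac14\right)-\tfrac14 \tag{1}$$
for any number of hops. To our knowledge, this is still the best rate known for arbitrarily long lines. Vatedka, Kashyap and Thangaraj [6] obtained strong and perfect secrecy at lower rates. For a single relay, Ren, Goseling, Weber and Gastpar [7] reduced the leakage to half a bit under weak secrecy. At high power, their rate meets an upper bound for encoders that do not use feedback [8].

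Two questions remain for the line:

1) How far is (1) from the secrecy capacity?
2) Is the loss of half a bit per transmitted symbol unavoidable when the line is long?

We first extend the half-bit loss to every line of non-colluding relays, with strong secrecy. This removes the last term of (1). For two or more relays and a fixed schedule, we prove the upper bound $\frac14\log_2(1+\frac{32}{27}\bar P)$. The bound drops to $\frac14\log_2(1+\bar P)$ if signals arriving at a common relay are uncorrelated, as the independently dithered signals of [4] are.

We then answer the second question in the negative, at high power. Two nodes can correlate their signals only through the untrusted node between them, and on a long line they are untrusted themselves. We construct a local procedure whose gain from correlation exceeds its cost, and whose cost does not accumulate over hops. The net gain is numerically minute, but it is uniform in the length of the line. We also treat collusion among nonadjacent relays, which lowers the coefficient of $\log_2\bar P$ from $1/4$ to exactly $1/6$ once there are three relays.

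Several tools are borrowed. The forwarding rule is that of [4]. Hashing for secure computation appears in [9], [10], discrete Gaussian signaling in [6], and linear codes with nonuniform inputs in [11]. Sampling conditionally on a hash value follows [12]. Correlating transmitters by feedback goes back to Ozarow [13]. The converse for non-colluding relays is a dependence balance argument [14], in the form given for secret keys by Gohari and Kramer [15].

Entropies are in nats, and capacities written with $\log_2$ are in bits. We put $C(x)=\frac12\ln(1+x)$, and $\varphi$ is the standard normal density. Distance between laws means total variation, and $\varepsilon_N$ is any quantity that decays exponentially in $N$.

## II. THE SECURE SUM THEOREM

This section turns a short interactive protocol into a code by which each relay learns the sum of its neighbors' inputs and nothing more.

Place a node at every integer. The even nodes and the odd nodes form two *classes*. In each slot one class transmits, and each node $k$ of the other class receives
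$$Y_k=X_{k-1}+X_{k+1}+Z_k, \tag{2}$$
where the noises are independent standard normal variables.

A *cycle* is a protocol of $L$ slots in which all nodes of a class follow the same rule. Each node makes two private draws, from fixed discrete distributions and independently of the past. Its *view* $V_k$ consists of its draws and received signals. Let $\mathcal P_k$ and $\mathcal P_k'$ be its view just before the first and the second draw.

Immediately after the first draw, the node computes an integer vector $A_k$ from its view. Immediately after the second, it computes an integer vector $U_k$. We require $A_k=\Pi U_k$ for an integer matrix $\Pi$ that depends only on the class. We also require $U_k$ and the transmitted signals to be sub-Gaussian. The *energy* of a class is the expected energy that one of its nodes spends in the cycle.

Put $\Sigma_k=U_{k-1}+U_{k+1}$. Suppose that $r_0,r_1,r_2\ge0$ satisfy, for every node $j$ of a class,
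$$r_1\le H(A_j|\mathcal P_j),\qquad r_2\le H(U_j|\mathcal P_j'), \tag{3}$$
$$r_1\le H(A_j|O),\qquad r_1+r_2\le H(U_j|O), \tag{4}$$
$$H(\Sigma_{j+1}|V_{j+1})\le r_0<r_2. \tag{5}$$
Here (4) must hold for the *near* observation $O=(V_{j+1},\Sigma_{j+1})$, and for every *far* observation $O=(V_k,(U_i)_{i\ne j})$ with $|k-j|\ge2$. We then call $r_1+r_2-r_0$ a *rate* of the class.

A cycle can be run on the finite line $0,\dots,K+1$. Each end node simulates the $L$ nodes beyond it and adds its simulated neighbor's signal to what it receives. Influence travels one hop per slot, so the joint law of $V_0,\dots,V_{K+1}$ is unchanged.

We need a two-level form of the leftover hash lemma [16].

*Lemma 1:* Take $N$ independent copies of $(A,U,O)$, where $U$ is a sub-Gaussian integer vector and $A=\Pi U$. Let $q\in[N,2N]$ be prime, and let $G_1,G_2$ be independent uniform matrices over $\mathbb F_q$ with $l_1,l_2$ rows. Suppose that, for a fixed $\xi>0$,
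$$l_1\ln q\le N(H(A|O)-\xi),\qquad (l_1+l_2)\ln q\le N(H(U|O)-\xi),$$
where the first condition is waived if $l_1=0$. Then $(G_1A^N,G_2U^N)$ is within $\varepsilon_N$ of being uniform and independent of $(O^N,G_1,G_2)$.

*Proof:* Keep only the outcomes whose entries are below $q/2$ in magnitude and for which
$$p(a^N|o^N)\le e^{-N(H(A|O)-\xi/2)},\qquad p(u^N|o^N)\le e^{-N(H(U|O)-\xi/2)}.$$
By Chernoff's bound, the discarded mass is $\varepsilon_N$. Given $o^N$, let $\omega$ be the retained mass. Split pairs of outcomes according to whether they differ in $a^N$, differ only in $u^N$, or agree. The expected collision mass of the hash is then at most $q^{-l_1-l_2}(\omega^2+2e^{-N\xi/2})$. By Cauchy–Schwarz, the expected $L^1$ distance from $\omega$ times the uniform law is at most $\sqrt2e^{-N\xi/4}$. ∎

*Theorem 1:* Fix $K$, a cycle with a rate for each class, and $\xi>0$. For large $N$, there is a code of $NL$ slots with public randomness in which node $k$ takes an input vector $a_k$ over a prime field. The input alphabet depends only on the class and has at least $e^{N(r-4\xi)}$ elements, where $r$ is the rate of that class. For all inputs:

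1) Every node $k$ recovers $a_{k-1}+a_{k+1}$, except with probability $\varepsilon_N$. Here $a_{-1}=a_{K+2}=0$.
2) For $1\le k\le K$, the view of node $k$, together with the public randomness, is within $\varepsilon_N$ of a law that depends on the inputs only through $(a_k,\,a_{k-1}+a_{k+1})$.
3) A node whose class has energy $\mathcal E$ spends at most $N(\mathcal E+\xi)$.

*Proof:* We may assume that $\xi$ is small. For each class, choose public matrices as in Lemma 1, with
$$l_1=\left\lfloor\frac{N(r_1-\xi)^+}{\ln q}\right\rfloor,\qquad l_2=\left\lfloor\frac{N(r_2-\xi)}{\ln q}\right\rfloor,$$
and put $l_0=\lceil N(r_0+\xi)/\ln q\rceil\le l_2$. Inputs have length $l_1+l_2-l_0$. Node $j$ forms the target $T_j=(a_j,0)+D_j$, where the dithers $D_j$ are public, independent and uniform.

The nodes run $N$ cycles in parallel. Node $j$ conditions its first and second draws on the first and second parts of
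$$(G_1A_j^N,\,G_2U_j^N)=T_j. \tag{6}$$
If a condition cannot be met, the node ignores it. Simulated nodes draw without conditioning.

*Comparison with a free run.* In the free run, no draw is conditioned and (6) defines $T_j$. Order the draws in time. By (3) and Lemma 1, each hash value is within $\varepsilon_N$ of being uniform and independent of the matrices and the past. The past of other nodes does not change the entropies in (3), because the draw is independent of it.

Thus, at any one draw, we may choose the hash value uniformly and then draw conditionally on it, changing the joint law by $\varepsilon_N$. Making these $2(K+2)$ replacements, from last to first, produces the code. It therefore suffices to analyze the free run, with $D_j=T_j-(a_j,0)$.

*Decoding.* Node $k$ knows the last $l_0$ entries of $T_{k-1}+T_{k+1}$, which are a random linear hash of $\Sigma_k^N$. It lists the sequences whose entries are below $q/2$ in magnitude and whose probability given $V_k^N$ is at least $e^{-N(r_0+\xi/2)}$.

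The list contains $\Sigma_k^N$ except with probability $\varepsilon_N$. This follows from (5) and Chernoff's bound, which applies because $E[p(\Sigma_k|V_k)^{-1/2}]\le\sum_z\Pr(\Sigma_k=z)^{1/2}<\infty$. Another member of the list has the same hash with probability at most $e^{-N\xi/2}$. By linearity, $\Sigma_k^N$ determines $T_{k-1}+T_{k+1}$, and hence the sum of the inputs.

*Secrecy.* Apply Lemma 1 with the far observations to replace the $T_j$ with $|j-k|\ge2$, one at a time, by independent uniform vectors. Then apply it with the near observation to replace $T_{k-1}$, keeping $T_{k-1}+T_{k+1}$ as a function of $\Sigma_k^N$. Now all $D_j$ with $j\ne k,k+1$ are uniform and independent of $(V_k^N,\Sigma_k^N)$ and the matrices. The other two dithers are $D_k=T_k-(a_k,0)$ and
$$D_{k+1}=(T_{k-1}+T_{k+1})-(a_{k-1}+a_{k+1},0)-D_{k-1}.$$
This proves 2).

*Energy.* A node falls silent if it would otherwise exceed the limit in 3). This has probability $\varepsilon_N$. ∎

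## III. COOPERATIVE JAMMING WITH LATTICE SIGNALS

We now construct two cycles. Let $g(x)\propto e^{-x^2/2M^2}$ be the discrete Gaussian law on $\mathbb Z$. By Poisson summation, as $M\to\infty$, its variance is $M^2(1+o(1))$ and its entropy is $\ln(\sqrt{2\pi e}M)+o(1)$. Likewise, for independent $x,x'\sim g$,
$$-\ln\Pr(x\,|\,x+x')=\ln(\sqrt\pi M)+\frac{(x-x')^2}{4M^2}+o(1), \tag{7}$$
uniformly in $x$ and $x'$.

### A. Independent Signals

The *plain cycle* has two slots, one for each class. The first draw and $A_k$ are trivial. Each node draws $U_k=x_k\sim g$ and sends it scaled to power $P$. Put
$$h_0=H(x_k),\qquad s_0=H(x_{k-1}|\Sigma_k),\qquad d_0=H(\Sigma_k|Y_k).$$

*Lemma 2:* For fixed $P>0$, as $M\to\infty$,
$$h_0-s_0\to\tfrac12\ln2,\qquad \liminf\,(s_0-d_0)\ge\tfrac12\ln\left(\tfrac14+\tfrac P2\right).$$
If $s_0>d_0$, then $s_0-d_0$ is a rate of both classes.

*Proof:* By (7), $s_0=\ln(\sqrt{\pi e}M)+o(1)$, which gives the first limit. Since $H(\Sigma_k)=2h_0-s_0$, we have $s_0-d_0=I(\Sigma_k;Y_k)-\ln2+o(1)$. The scaled sum converges in law to a normal variable of variance $2P$. Lower semicontinuity of mutual information gives $\liminf I(\Sigma_k;Y_k)\ge C(2P)$. Finally, (3)–(5) hold with $(r_0,r_1,r_2)=(d_0,0,s_0)$. ∎

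### B. Correlated Signals

Equation (7) suggests making the two signals that reach a relay negatively correlated. To do so, each sender hides a preview of a later signal far below the noise. The relay responds with a very weak hint, and the senders adjust the later signal.

Let $1/\delta$ be a large integer and $M$ a large even integer. Put
$$c=e^{-2\pi^2/\delta^2},\qquad \alpha=c/\delta,\qquad J'=\lfloor cM\rfloor,\qquad J=J'/\delta+1.$$
In this subsection, constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $M\to\infty$ with $\delta$ fixed. Note that $J/M\to\alpha$ and $\alpha^2=O(c)$.

Call one class *active* and the other *passive*, and let $\mathcal I=\mathbb Z\cap[-M/2,M/2)$. The cycle begins with four slots.

1) *Slot 1.* Each active node draws independent $\lambda,v,w\sim g$. Jointly with $v$, it draws a bit $b$ such that $\Pr(v,b=1)$ equals $g(M/2)$ on $\mathcal I$ and zero elsewhere. Thus $v$ is uniform on $\mathcal I$ given $b=1$. The node sends $\delta(\lambda+v/M)$.

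2) *Slot 2.* A passive node that received $Y$ computes $f=-\operatorname{sgn}\sin(2\pi Y/\delta)$. It draws $x^\circ$, distributed as the magnitude of a sample from $g$, and sends $\delta x$, where $x=fx^\circ$.

3) *Slots 3 and 4.* An active node lets $\hat f$ be the sign of what it received, and sets
$$\beta=b\hat f,\qquad v'=v+J\beta-M\iota,\qquad \lambda'=\lambda+\iota,\qquad w'=w+J'\beta.$$
The carry $\iota$ is zero if $b=0$. Otherwise it is the element of $\{0,\pm1\}$ that puts $v'$ in $\mathcal I$. The node sends $\delta v'$ and then $\delta w'$.

For a passive node, put $\tilde U=A=x$. For an active node, put $\tilde U=(\lambda',v',w')$ and
$$A=J'(M\lambda+v)-Jw=J'(M\lambda'+v')-Jw'. \tag{8}$$
The symbol $w$ is included to make (8) hold. It ensures that $A$ is known at the first draw and is also linear in $\tilde U$.

Write $t=v/M$, and let $\mathcal D$ denote all the active nodes' draws. The density of $Z/\delta$ modulo 1 is
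$$\Theta(u)=1+2\sum_{i\ge1}c^{i^2}\cos 2\pi iu.$$
Given $\mathcal D$, the signs $f_k$ are independent, and the Fourier series of the square wave gives
$$E[f_k|\mathcal D]=-\frac{4c}{\pi}\sin2\pi(t_{k-1}+t_{k+1})+O(c^2). \tag{9}$$
The signs $\hat f_j$ depend on slot 1 only through the $f_k$. By symmetry,
$$E[\hat f_j\,|\,(f_k)_k]=\tfrac\theta2(f_{j-1}+f_{j+1}),\qquad \theta=1-o(1). \tag{10}$$
Given $b_j=1$, rotating $v_j$ by $M/2$ within $\mathcal I$ preserves its law and reverses both $f_{j-1}$ and $f_{j+1}$. Hence
$$E[\beta_j\,|\,\text{noises of slot 1}]=0. \tag{11}$$

*Lemma 3:* Let $\kappa=4e^{-2\pi^2}\varphi(\frac12)$. For passive $k$,
$$M^{-2}E[v'_{k-1}v'_{k+1}]=-2\kappa c\alpha+O(c^2)+o(1).$$

*Proof:* Write $\Delta_j=(v'_j-v_j)/M=\hat f_j\psi_j+\chi_j$, where $\psi_j$ and $\chi_j$ are functions of $(t_j,b_j)$. Up to rounding that contributes $o(1)$ below,
$$\psi=b\left(\alpha-\tfrac12\mathbf 1\{|t|>\tfrac12-\alpha\}\right).$$
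The variable $t_{k-1}$ is symmetric and is independent of $(t_{k+1},b_{k+1},f_{k+2})$. So (9) and (10) give
$$E[t_{k-1}\Delta_{k+1}]=\tfrac\theta2E[t_{k-1}\psi_{k+1}f_k]=-\frac{2\theta c}{\pi}E[t\sin2\pi t]\,E[\psi\cos2\pi t]+O(c^2).$$
As $M\to\infty$,
$$E[t\sin 2\pi t]\to2\pi e^{-2\pi^2},\qquad E[\psi\cos2\pi t]\to\varphi(\tfrac12)\frac{\sin2\pi\alpha}{2\pi}.$$
Thus $E[t_{k-1}\Delta_{k+1}]=-\kappa c\alpha+O(c^2)+o(1)$. The same holds with the two neighbors exchanged.

For each fixed value of $\hat f_j$, the adjustment permutes $\mathcal I$. The resulting $\Delta_j$ therefore has mean zero, and its mean magnitude is $O(\alpha)$. By (9), the law of $(\hat f_{k-1},\hat f_{k+1})$ given $\mathcal D$ is within $O(c)$ of a fixed law. The two nodes draw independently, so $E[\Delta_{k-1}\Delta_{k+1}]=O(c\alpha^2)=O(c^2)$. Finally, $E[t_{k-1}t_{k+1}]=0$. ∎

Put $\tilde\Sigma_k=\tilde U_{k-1}+\tilde U_{k+1}$. For these four slots, define
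$$s=H(\tilde U_j|V_{j+1},\tilde\Sigma_{j+1}),\qquad d=H(\tilde\Sigma_{j+1}|V_{j+1}),$$
with subscript $a$ or $p$ according as $j$ is active or passive. Let $\mathcal E$ be the sum of the two classes' energies in these slots.

*Lemma 4:* We have
$$s_a+s_p-d_a-d_p\ge2\ln(\mathcal E/8)+\kappa c^2/\delta-O(c^2)-o(1). \tag{12}$$
As $M\to\infty$, both $s_a$ and $s_p$ tend to infinity, while $d_a$ and $d_p$ stay bounded.

*Proof:* *Decoding costs.* Let $y=\delta i+z$, where $i$ is an integer and $(i,z)$ has any joint law. The function $\delta\varphi(y-\delta i)/\Theta(y/\delta)$ is a probability distribution in $i$. Hence
$$H(i|y)\le\ln(\sqrt{2\pi}/\delta)+E\Psi(z),\qquad \Psi(z)=\tfrac12z^2+\ln\Theta(z/\delta). \tag{13}$$
For standard normal $Z$, we have $E\Psi(Z)=\frac12+\int_0^1\Theta\ln\Theta=\frac12+O(c^2)$. This covers the sums of the $x$'s, the $v'$'s and the $w'$'s.

Now let $Y$ and $Z$ be the observation and noise of a passive node $k$ in slot 1. Put $\mu=(J/M)(\beta_{k-1}+\beta_{k+1})$. Then
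$$Y-\frac{\delta}{M}(v'_{k-1}+v'_{k+1})=\delta(\lambda'_{k-1}+\lambda'_{k+1})+Z-\delta\mu. \tag{14}$$
We have $|\delta\mu|=O(c)$ and $\Psi''=1+O(c/\delta^2)=O(1)$. Also $E[\mu|Z]=0$ by (11). Taylor's theorem gives $E\Psi(Z-\delta\mu)=\frac12+O(c^2)$. By (13) and the chain rule,
$$d_a+d_p\le4\ln(\sqrt{2\pi e}/\delta)+O(c^2). \tag{15}$$

*Equivocations.* Let $\mathsf P$ be the true law and $\mathsf Q$ any other law on a collection of variables that determines $(U,O)$. Then
$$H(U|O)\ge E[-\ln\mathsf Q(U|O)]-D(\mathsf P\|\mathsf Q). \tag{16}$$

First let the listener $k$ be passive. Given $\tilde\Sigma_k$, its observations in slots 3 and 4 add only independent noise and can be dropped. Consider the variables $Y$, $x_k^\circ$ and $(\tilde U_j,b_j,\hat f_j)_{j=k\pm1}$. They determine the original triples $u_j=(\lambda_j,v_j,w_j)$, and hence $Z$. With $p$ denoting the laws of the draws, their density is
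$$\mathsf P=\varphi(Z)\,p(x_k^\circ)\,\Gamma\prod_{j=k\pm1}p(u_j,b_j),$$
where $\Gamma$ is the conditional probability of $(\hat f_{k-1},\hat f_{k+1})$ given $Y$, $x_k^\circ$ and the draws of nodes $k\pm1$.

Let $\Gamma_0$ be the same probability with $f_{k\pm2}$ replaced by independent fair signs. It does not depend on the draws of nodes $k\pm1$, and $\Gamma/\Gamma_0=1+O(c)$ by (9). Take
$$\mathsf Q=\varphi(Z-\delta\mu)\,p(x_k^\circ)\,\Gamma_0\prod_{j=k\pm1}p(\tilde U_j,b_j).$$
By (14), this is a probability law under which the entries of $\tilde U_{k\pm1}$ are independent samples from $g$, and $Y$ depends on them only through $\tilde\Sigma_k$. So (7) gives $-\ln\mathsf Q(\tilde U_{k-1}|\tilde\Sigma_k,Y,x_k^\circ)$, one coordinate at a time.

Since $p(v',b)=p(v,b)$,
$$D(\mathsf P\|\mathsf Q)=\sum_{j=k\pm1}\frac{E[\lambda_j'^2-\lambda_j^2+w_j'^2-w_j^2]}{2M^2}+E\left[\tfrac12\delta^2\mu^2-\delta\mu Z\right]+E\ln\frac{\Gamma}{\Gamma_0}.$$
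The $\lambda$ terms are $o(1)$. The $w$ terms are at most $c^2$ in total, because the $w$'s are independent of the $\beta$'s. The middle term is $O(c^2)$ by (11). The last is $O(c^2)$ because relative entropy is at most the $\chi^2$ divergence. Thus $D(\mathsf P\|\mathsf Q)=O(c^2)+o(1)$.

Next let the listener $k$ be active. Given $\tilde\Sigma_k$, its observation in slot 2 can be dropped. By (9), the law of $(x_{k-1},x_{k+1})$ given its draws is $g\times g$ times $1+O(c)$. So (16) and (7) apply with the product law as $\mathsf Q$, and the divergence is $O(c^2)$.

In both cases $s\to\infty$. Adding the two bounds gives
$$s_a+s_p\ge4\ln(\sqrt\pi M)+\sum_{y\in\{\lambda',v',w',x\}}\frac{E(y_--y_+)^2}{4M^2}-O(c^2)-o(1), \tag{17}$$
where $y_-$ and $y_+$ belong to the two neighbors of a listener.

*Combining the bounds.* Put $\nu=E[\lambda'^2+v'^2+w'^2+x^2]/4M^2$, so that $\mathcal E=4\delta^2M^2(\nu+o(1))$. The normalized correlation $E[y_-y_+]/M^2$ is $o(1)$ for $\lambda'$ and $O(c^2)$ for $w'$. It is also $O(c^2)$ for $x$, by (9) and the conditional independence of the signs. By Lemma 3, the sum in (17) is therefore $2\nu+\kappa c\alpha+O(c^2)+o(1)$. Subtracting (15) leaves
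$$2\ln(\delta^2M^2/2)+2(\nu-1)+\kappa c^2/\delta-O(c^2)-o(1).$$
Since $\nu-1\ge\ln\nu$, this proves (12). ∎

The gain in (12) has order $c^2/\delta$, while every loss has order $c^2$. It remains to satisfy the hypotheses of Theorem 1.

*Theorem 2:* There are absolute constants $L$ and $\eta_0>0$ such that, for all sufficiently large $P$, some cycle of $L$ slots has energies summing to at most $LP$ and rates summing to at least $\frac L2\ln(P/2)+\eta_0$.

*Proof:* Fix $\delta$ so small that $\kappa c^2/\delta-O(c^2)\ge2c^2$ in (12). The ratio $\mathcal E/M^2$ has a positive limit, by convergence of Riemann sums. We can therefore choose even $M=M(P)$ with $\mathcal E\le4P$ and $\mathcal E/4P\to1$. For large $P$, the right side of (12) is then at least $2\ln(P/2)+c^2$.

Append $m$ plain cycles of power $P$, with $m$ to be chosen. By Lemma 2, their own discrete Gaussian parameter can be taken so large that
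$$h_0\ge s_0+\tfrac13,\qquad s_0-d_0\ge\tfrac12\ln(P/2).$$
The $m$ plain symbols form the second draw, and $U_j$ consists of $\tilde U_j$ and these symbols.

We claim that $H(\tilde U_j|A_j)\le\zeta_0$ for a constant $\zeta_0$ independent of $M$. For a passive node this is trivial. For an active node, $A\equiv-w'\pmod{J'}$. So, by (8), the integers $A$, $\lfloor w'/J'\rfloor$ and $\lfloor v'/M\rfloor$ determine $\tilde U$. The last two have bounded second moments, and hence bounded entropies.

Put $\zeta=\zeta_0+3\ln2$. Each entropy of $A_j$ in (3) and (4) is at least $s-\zeta$, for the following reasons.

- Given the near observation, it is at least $s-\zeta_0$.
- The magnitude $|A_j|$ is a function of node $j$'s first draw alone. So $H(A_j|\mathcal P_j)\ge H(|A_j|)\ge s-\zeta_0-\ln2$.
- A far observation is determined by the other nodes' draws, the noises, and the two signs computed by nodes $j\pm1$. It thus reveals at most $2\ln2$ about $|A_j|$.

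Take $m=\lceil3\zeta\rceil$ and, for each class,
$$r_0=d+md_0,\qquad r_1=s-\zeta,\qquad r_2=\zeta+ms_0.$$
Then $r_2\le mh_0$, which completes (3). For the near observation, $H(U_j|O)=s+ms_0=r_1+r_2$. For a far observation, $H(U_j|O)\ge H(A_j|O)+mh_0\ge r_1+r_2$. For large $P$, Lemma 4 and the growth of $s_0-d_0$ give $r_1\ge0$ and $r_0<r_2$.

The cycle has $L=2m+4$ slots, and its energies sum to at most $LP$. Its rates sum to at least $(m+2)\ln(P/2)+c^2$. Take $\eta_0=c^2$. ∎

## IV. LINE NETWORK WITH UNTRUSTED RELAYS

### A. System Model

Node $0$ is the source, nodes $1,\dots,K$ are relays, and node $K+1$ is the destination. A schedule, fixed in advance, tells each node in which of the $n$ slots it transmits and in which it listens. A transmitting node receives nothing. A listening node sends zero and receives (2), with $X_{-1}=X_{K+2}=0$. Every node obeys $\frac1n\sum_iE[X_k(i)^2]\le\bar P$.

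Nodes have independent private randomness and may use all their past observations. Public randomness, such as the dithers of [4], is allowed. The view $V_k$ contains node $k$'s received signals, its private randomness and the public randomness. Relays follow the protocol.

The message $W$ is uniform. A rate is achievable if the error probability and every $I(W;V_k)$, $1\le k\le K$, tend to zero. Let $C_s(K,\bar P)$ be the supremum of these rates. The upper bounds below need only the weak condition $I(W;V_k)=o(n)$.

### B. Signaling Scheme

*Lemma 5:* If a cycle of $L$ slots has rates summing to $r$ and energies summing to less than $2L\bar P$, then $C_s(K,\bar P)\ge r/2L$ nats for every $K\ge1$.

*Proof:* Run the code of Theorem 1 twice, exchanging the roles of the classes, and call this a *round*. In a round of $2NL$ slots, every node inputs an element of a common group of size at least $e^{N(r-8\xi)}$ and learns the sum of its neighbors' inputs. For small $\xi$, the power constraint holds. Each round uses fresh randomness.

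We use the forwarding rule of [4]. Let $\sigma(u)$, $K\le u<K+B$, be the message symbols. Let $\tau(u)$, $u\ge K+2$, be independent uniform symbols chosen by the destination. Both sequences are zero elsewhere. In round $i=1,\dots,2K+B-1$, node $k$ inputs
$$a_k(i)=\sigma(i-k)+\tau(i+k). \tag{18}$$
This expression vanishes for $i\le0$ and satisfies
$$a_k(i+1)+a_k(i-1)=a_{k-1}(i)+a_{k+1}(i). \tag{19}$$
A relay computes its next input from (19). The source obtains $\tau(i+1)$ from $a_1(i)$, and the destination obtains $\sigma(i-K)$ from $a_K(i)$. So the end nodes can also follow (18), and the message is delivered.

Except with probability $\varepsilon_N$, the execution agrees with one in which all inputs are exactly (18). By Theorem 1 and (19), the view of relay $k$ is then within $\varepsilon_N$ of a randomized function of $(a_k(i))_i$. That sequence is independent of $W$, because each message symbol $\sigma(u)$ is masked by its own uniform symbol $\tau(u+2k)$.

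Since $H(W)=O(N)$, continuity of conditional entropy gives $I(W;V_k)\to0$. Let $N\to\infty$, then $B\to\infty$ and $\xi\to0$. ∎

### C. Lower Bounds on the Secrecy Capacity

We can now state the main result.

*Theorem 3:* For every $K\ge1$ and $\bar P>0$,
$$C_s(K,\bar P)\ge\tfrac14\log_2\left(\bar P+\tfrac14\right). \tag{20}$$
Moreover, there are absolute constants $\eta>0$ and $P_0$ such that, for every $K\ge1$ and $\bar P\ge P_0$,
$$C_s(K,\bar P)\ge\tfrac14\log_2(1+\bar P)+\eta. \tag{21}$$

*Proof:* Apply Lemma 5 with $P$ increasing to $2\bar P$. The plain cycle gives (20) by Lemma 2, whenever its right side is positive. The cycle of Theorem 2 gives $\frac14\ln\bar P+\eta_0/2L$ nats. For large $\bar P$, this exceeds $\frac14\ln(1+\bar P)+\eta_0/4L$. ∎

*Remark 1:* The constant $\eta$ produced by this proof is far too small to matter in practice. Its significance is that (21) exceeds the limit (23) below by a margin that survives both $K\to\infty$ and $\bar P\to\infty$.

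### D. An Upper Bound on the Secrecy Capacity

*Lemma 6:* Let $X_1,X_2$ have finite second moments, and let $Y=X_1+X_2+Z$, where $Z$ is standard normal and independent of $(X_1,X_2,O)$. Put $S_\pm=E(X_1\pm X_2)^2$ and
$$F=I(X_1;Y|X_2,O)+I(X_2;Y|X_1,O)-I(X_1,X_2;Y|O).$$
Then $F\le C\big(\frac4{27}(S_++S_-)\big)$ and $F\le C(S_-/4)$.

*Proof:* Let $S=X_1+X_2$ and $Y_\gamma=\sqrt\gamma S+Z$. For $S$ of finite variance and side information $O$ independent of $Z$, the I-MMSE formula [17] states that
$$I(S;Y|O)=\tfrac12\int_0^1m(\gamma)\,d\gamma,\qquad m(\gamma)=\operatorname{mmse}(S|Y_\gamma,O),$$
and $m$ is continuous. Applying it to all three terms gives
$$2F=\int_0^1\big[\operatorname{mmse}(X_1|Y_\gamma,X_2,O)+\operatorname{mmse}(X_2|Y_\gamma,X_1,O)-m(\gamma)\big]d\gamma.$$
If $S_-=0$ or $m(0)=0$, then $F\le0$. Otherwise $m$ is positive throughout.

Let $\tilde X_i=X_i-E[X_i|Y_\gamma,O]$. For any real $a$, the first two terms of the integrand sum to at most
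$$E(\tilde X_1+a\tilde X_2)^2+E(\tilde X_2+a\tilde X_1)^2\le\tfrac12(1+a)^2m+\tfrac12(1-a)^2S_-.$$
Minimizing over $a$ bounds the integrand by $G(u(\gamma))$, where
$$u=\frac1m,\qquad G(u)=\frac{2}{u+1/S_-}-\frac1u.$$
The function $G$ increases to a single peak and then decreases.

For $\gamma'>\gamma$, observing $Y_{\gamma'}$ is equivalent to observing $Y_\gamma$ and a second copy with independent noise at SNR $\gamma'-\gamma$. Linear estimation of the residual from that copy gives $u(\gamma')-u(\gamma)\ge\gamma'-\gamma$.

Choose $\gamma^*\in[0,1]$ with $u(\gamma^*)$ closest to the peak, and put $1/z=u(\gamma^*)-\gamma^*\ge u(0)$. Then $z\le S_+$. For $\gamma\ne\gamma^*$, the point $1/z+\gamma$ lies between $u(\gamma)$ and the peak. Hence
$$2F\le\int_0^1G(1/z+\gamma)\,d\gamma=\ln\frac{\big(1+\frac{zS_-}{z+S_-}\big)^2}{1+z}\le\ln\left(1+\frac{zS_-^2}{(z+S_-)^2}\right),$$
where the last step is Cauchy–Schwarz. By the arithmetic–geometric mean inequality, the final fraction is at most $\frac4{27}(z+S_-)$ and at most $S_-/4$. ∎

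*Theorem 4:* For $K\ge2$,
$$C_s(K,\bar P)\le\tfrac14\log_2\left(1+\tfrac{32}{27}\bar P\right). \tag{22}$$
If, in addition, the codes satisfy $E[X_{k-1}(i)X_{k+1}(i)]\ge0$ for all relays $k$ and slots $i$, their rate is at most
$$\tfrac14\log_2(1+\bar P). \tag{23}$$

*Proof:* Let $\mathcal T_k$ be the set of slots in which relay $k$ listens and both its neighbors transmit. Since $\mathcal T_1$ and $\mathcal T_2$ are disjoint, some $k\in\{1,2\}$ has $|\mathcal T_k|\le n/2$.

After $i$ slots, let $\mathcal L_i$ consist of $W$ and the views to the left of $k$. Let $\mathcal R_i$ consist of the views to its right, and let $O_i$ be its own view. Put $\Phi_i=I(\mathcal L_i;\mathcal R_i|O_i)$. Then $\Phi_0=0$. For a code of rate $R$, secrecy and Fano's inequality give $nR\le\Phi_n+o(n)$.

In slot $i$, the new observations on the left are functions of $(\mathcal L_{i-1},O_{i-1})$ and fresh noise, and similarly on the right. They cannot increase $\Phi$. If relay $k$ receives $Y$, then
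$$\Phi_i-\Phi_{i-1}\le h(Y|\mathcal L_{i-1},O_{i-1})+h(Y|\mathcal R_{i-1},O_{i-1})-h(Y|O_{i-1})-h(Z)\le F_i,$$
where $F_i$ is the quantity in Lemma 6 for $(X_{k-1}(i),X_{k+1}(i),O_{i-1})$. It vanishes if either neighbor is silent.

Select each $i\in\mathcal T_k$ with probability $2/n$. With the remaining probability, take both inputs to be zero. Include the selection in $O$. For this mixture, $R\le F/2+o(1)$ and $S_++S_-\le8\bar P$. Under the correlation condition, also $S_-\le4\bar P$. Lemma 6 gives both bounds. ∎

*Corollary 1:* For $K\ge2$, the bound (22) is within 0.15 bit of $C_s$ at every power. It is within 0.062 bit at all sufficiently large powers, uniformly in $K$.

*Proof:* For $\bar P\ge9/4$, the gap between (20) and (22) decreases from $\frac14\log_2\frac{22}{15}<0.14$ to $\frac14\log_2\frac{32}{27}<0.062$. For $\bar P<9/4$, use (20) at power $9/4$ for a fraction $4\bar P/9$ of the time. With $x=32\bar P/27$ and $a=\frac38\ln\frac52$, the gap is
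$$\frac{\ln(1+x)-ax}{4\ln2}\le\frac{a-1-\ln a}{4\ln2}<0.15.\qquad∎$$

### E. Colluding Relays

Let $C_{\rm col}(K,\bar P)$ be the capacity when secrecy is required against the joint view of every set of pairwise nonadjacent relays.

*Theorem 5:* For $K\ge3$ and $\bar P>0$,
$$\tfrac16\log_2(1+3\bar P)-\tfrac13\le C_{\rm col}(K,\bar P)\le\tfrac16\log_2(1+3\bar P).$$

*Proof:* *Lower bound.* Assume that the left side is positive. Apply Theorem 1 to the plain cycle on three nodes, and omit the slots in which the middle node transmits. In one *phase* of $N$ slots, the middle node then learns only the sum of two inputs, at any rate below $\frac12\ln(\frac14+\frac P2)$.

In phase $i$, the nodes $k\equiv i\pmod3$ listen and all others transmit. Each transmitter is thus heard by at most one listener. The message symbol $\sigma_u$ advances to node $k$ in phase $3u+k$, as follows:

- Node $k-1$ inputs $\sigma_u+\rho_{u,k}$, where $\rho_{u,1}=0$.
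- Node $k+1$ inputs a fresh uniform symbol $\rho_{u,k+1}$.
- Node $k$ knows $\rho_{u,k}$ and subtracts it from the sum, obtaining $\sigma_u+\rho_{u,k+1}$.

The destination simulates node $K+2$ and so recovers $\sigma_u$. Transmitters without a task send independent dummy signals.

Consider one use of the three-node code. If the listener is in the coalition, neither sender is, and Theorem 1 applies. Otherwise the coalition sees only public randomness and its own draws, whose law depends only on its own inputs. Its whole view is therefore within $\varepsilon_N$ of a randomized function of the pairs $(\rho_{u,k},\sigma_u+\rho_{u,k+1})$, with $k$ in the coalition. These pairs are jointly independent of $W$, since $k+1$ is outside the coalition. Strong secrecy follows as in Lemma 5.

One symbol is delivered every three phases, and each node transmits in two of them. Letting $P$ increase to $3\bar P/2$ gives the lower bound.

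*Upper bound.* Condition throughout on the public randomness. Let node 2 transmit in a set $\mathcal T$ of $\omega n$ slots, and put
$$\mathbf F=\big(X_2(i)+Z_1(i),\,X_2(i)+Z_3(i)\big)_{i\in\mathcal T}.$$
Let $\Xi$ consist of node 2's private randomness and receiver noise. Let $\Omega$ consist of $W$ and all other private randomness and noise, except the noise displayed in $\mathbf F$. Then $\Xi$ and $\Omega$ are independent, and every view other than $V_2$ is a function of $(\Omega,\mathbf F)$. The destination's view does not involve the component $W$ of $\Omega$. Fano's inequality gives
$$nR\le I(\Omega;\mathbf F)+o(n). \tag{24}$$

The triple $(V_1,V_3,\Xi)$ determines $V_2$. Given this triple, $W$ is independent of the destination's view. Indeed, the joint law factors, because no reception involves both node 0 and a node beyond 3. Hence $H(W|V_1,V_3,\Xi)=o(n)$. Secrecy against $\{1,3\}$ now gives
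$$nR\le I(W;\Xi|V_1,V_3)+o(n)\le I(\Xi;\mathbf F|\Omega)+o(n). \tag{25}$$

Since $X_2(i)$ is determined by $\Omega$, $\Xi$ and the past of $\mathbf F$, we have $I(\Omega,\Xi;\mathbf F)\le n\omega C(2\bar P/\omega)$. Adding (24) and (25) yields $2R\le\omega C(2\bar P/\omega)+o(1)$. The cut-set bound between nodes 1 and 2 yields $R\le(1-\omega)C(\bar P/(1-\omega))+o(1)$. Adding these and using concavity gives $3R\le C(3\bar P)+o(1)$. ∎

## V. CONCLUSION

For a line of non-colluding untrusted relays, the rate of [4] can be raised by a quarter of a bit and made strongly secret. With at least two relays and a fixed schedule, the new rate is asymptotically optimal at high power among codes with uncorrelated jamming. It is not optimal among all codes, since correlation gives a further constant gain for every number of hops. At high power, $C_s-\frac14\log_2\bar P$ lies between $\eta$ and $0.062$ bit, and its exact value remains open. With three or more relays and collusion among nonadjacent ones, the capacity is determined to within $1/3$ bit.
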